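# Trap-Free Training of Quantum Boltzmann Machines Singles Out the Log-Euclidean Rényi Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal Rényi divergence of order two has been proposed as a training loss for quantum Boltzmann machines. We ask which divergences train a fully visible machine without traps, meaning basins that contain no global minimum. We answer this for all continuous losses that are additive and obey data processing. When the model can represent the data, the trap-free losses are exactly the mixtures of log-Euclidean Rényi divergences of orders in $[0,1]$. When the data are arbitrary, only multiples of the quantum relative entropy remain. We also classify the losses with uniformly bounded gradients, and find that all of them belong to the first class. In particular, the order-two loss has traps in both directions on data that the model represents exactly, which never happens classically. In the forward direction this already occurs for the two-qubit transverse-field Ising model.

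## Introduction

A quantum Boltzmann machine (QBM) represents data by the Gibbs state of a parameterized Hamiltonian [2, 3]. Training requires a measure of the distance between model and data, and quantum theory offers infinitely many inequivalent choices. Motivated by barren plateaus, Kieferová, Ortiz Marrero and Wiebe [1] proposed the maximal Rényi divergence of order two, which was later used to train adaptive circuits [4]. They applied it to Hamiltonian learning, met exploding gradients that required regularization, and cautioned that convergence depends on the shape of the landscape.

This suggests asking what is lost when one leaves the relative entropy. Without hidden units, the relative entropy is convex in the weights [5], and so is the forward order-two loss of a classical machine. *Which quantum divergences keep the landscape free of traps?* We give a complete answer without assuming any formula for the loss. For each Rényi order in $[0,1]$ exactly one quantum extension is trap-free on representable data. For orders above one there is none.

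To our knowledge the question has not been considered before. Wilde derived gradients for Petz–Tsallis training [6] and showed that Born-rule training of evolved QBMs is not convex [7]. Those results concern particular losses. Classical additive divergences are mixtures of Rényi divergences by a theorem of Mu, Pomatto, Strack and Tamuz [8], which is our main outside input. The quantum class is much larger [9–11], and we use no classification of it. Log-Euclidean divergences are known mainly as tools for error exponents [12]. Earlier characterizations of the relative entropy rest on asymptotic continuity [13], superadditivity [14] or a catalytic principle [15], none of which we assume. Our proofs borrow Matsumoto's reverse test [13], the pinching method [16, 17], and the idea of a second-order perturbation gadget.

## 1 Preliminaries

All Hilbert spaces are finite-dimensional. Data and model states have full rank. Probability vectors are identified with diagonal states.

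### 1.1 Quantum Boltzmann Machines

Write $\mathcal G(H)=e^{-H}/\mathrm{Tr}\,e^{-H}$. A *fully visible QBM* is a family
$$\sigma(\theta)=\mathcal G\Big(\sum_k\theta_kH_k\Big)$$
with finitely many Hermitian $H_k$ and real weights $\theta_k$. Units may have any dimension, and several terms may share a weight. Data $\rho$ are *realizable* if $\rho=\sigma(\theta^*)$ for some $\theta^*$. This is the setting of Hamiltonian learning.

### 1.2 Loss Functions

**Definition 1.1.** An *admissible loss* assigns a number $\mathcal L(\rho,\sigma)\in[0,\infty)$ to every pair of full-rank states on the same space. It is continuous, is not identically zero, and satisfies
$$\mathcal L(\Lambda\rho,\Lambda\sigma)\le\mathcal L(\rho,\sigma),\qquad \mathcal L(\rho\otimes\rho',\sigma\otimes\sigma')=\mathcal L(\rho,\sigma)+\mathcal L(\rho',\sigma'),$$
where $\Lambda$ is any channel for which $\Lambda\rho,\Lambda\sigma$ have full rank.

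The first argument is the data and the second is the model. Examples are the relative entropy $S(\rho\|\sigma)$, its reverse, and the two losses of [1],
$$\widetilde D_2(\rho\|\sigma)=\log\mathrm{Tr}(\rho^2\sigma^{-1}),\qquad \widetilde D_2(\sigma\|\rho)=\log\mathrm{Tr}(\sigma^2\rho^{-1}).$$
We normalize the log-Euclidean divergences as
$$R_\alpha(\rho,\sigma)=-\frac{\log\mathrm{Tr}\,e^{\alpha\log\rho+(1-\alpha)\log\sigma}}{\alpha(1-\alpha)},$$
with limits $R_1=S(\rho\|\sigma)$ and $R_0=S(\sigma\|\rho)$. For $0<\alpha<1$, the Gibbs variational principle gives [12]
$$R_\alpha(\rho,\sigma)=\min_\tau\left\{\frac{S(\tau\|\rho)}{1-\alpha}+\frac{S(\tau\|\sigma)}{\alpha}\right\}.\tag{1}$$
Hence $R_\alpha$ is admissible for $\alpha\in[0,1]$. Taking $\tau=\rho$ and $\tau=\sigma$ gives $\alpha R_\alpha\le R_1$ and $(1-\alpha)R_\alpha\le R_0$, so
$$R_\alpha\le R_0+R_1.\tag{2}$$
For a nonzero finite Borel measure $\mu$ on $[0,1]$, put $\mathcal L_\mu=\int R_\alpha\,d\mu(\alpha)$.

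### 1.3 Traps

**Definition 1.2.** A *basin* of $f(\theta)=\mathcal L(\rho,\sigma(\theta))$ is a bounded open set $U$ with $\min_{\overline U}f<\min_{\partial U}f$. It is a *trap* if also $\min_{\overline U}f>\inf f$.

A trap contains a non-global local minimum from which no continuous descent path escapes. It survives small uniform perturbations of $f$.

## 2 Absence of Traps

For $0\le s\le1$, define $\sigma_s=\mathcal G(-s\log\rho-(1-s)\log\sigma)$. This moves the model Hamiltonian a fraction $s$ of the way to the true one.

**Theorem 2.1** (Realizable data, proof in Appendix B). *For an admissible loss, the following are equivalent.*

1. *No fully visible QBM has a trap on realizable data.*
2. *For all $\rho,\sigma$ and $s\in[0,1]$,*
$$\mathcal L(\rho,\sigma_s)\le\mathcal L(\rho,\sigma).\tag{M}$$
3. *$\mathcal L=\mathcal L_\mu$ for some $\mu$.*

*In this case every local minimum on realizable data is global.*

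The proof shows that a trap-free loss is determined by its values on commuting states. Thus the Belavkin–Staszewski entropy and the log-fidelity have traps. So do the Petz, sandwiched and maximal Rényi divergences at every order $\alpha\in(0,\infty)\setminus\{1\}$ where they are admissible.

The idea is that (M) and data processing are two ways to lower the loss. Together they turn a classical pair into $(\rho^{\otimes N},\sigma^{\otimes N})$, and turn this back into a classical pair, at a cost that is negligible per copy.

**Theorem 2.2** (Arbitrary data, proof in Appendix C). *An admissible loss is free of traps for all fully visible QBMs and all data if and only if it is a positive multiple of $S(\rho\|\sigma)$.*

In particular, the relative entropy is, up to scale, the only admissible loss that is always convex in the weights. Classically, every forward Rényi divergence of order at least one has this property.

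## 3 Absence of Exploding Gradients

We say that $\mathcal L$ has *bounded gradients* if one constant $C$ satisfies
$$|\mathcal L(\rho,\mathcal G(H+V))-\mathcal L(\rho,\mathcal G(H))|\le C\|V\|\tag{B}$$
for all $\rho,H,V$ in all dimensions.

**Theorem 3.1** (Proof in Appendix D). *An admissible loss has bounded gradients if and only if it equals some $\mathcal L_\mu$ with $\int\alpha^{-1}d\mu(\alpha)<\infty$. In particular, bounded gradients imply the absence of traps on realizable data.*

The gradients of these losses are simple. With $\tau_\alpha=\mathcal G(-\alpha\log\rho-(1-\alpha)\log\sigma)$,
$$\partial_{\theta_k}R_\alpha(\rho,\sigma(\theta))=\alpha^{-1}\,\mathrm{Tr}\big[H_k(\tau_\alpha-\sigma)\big].\tag{3}$$
If the target is specified by its Hamiltonian, as in the thermal state task of [1], this is a difference of two thermal expectation values.

## 4 Application: Hamiltonian Learning

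By Theorem 2.1, both losses of [1] have traps on realizable data. Running $N$ copies of such a machine with shared weights multiplies the loss by $N$ and raises the fidelity to the power $N$. The traps can therefore be arbitrarily deep and contain only states nearly orthogonal to the data. Classical machines have no traps on realizable data for either loss (Appendix B.1).

For the forward loss, shared weights are not needed.

**Proposition 4.1** (Proof in Appendix E). *The QBM with Hamiltonian $\theta_1X_1+\theta_2X_2+\theta_3Z_1Z_2$ has realizable data for which $\widetilde D_2(\rho\|\sigma(\theta))$ has a trap. The error in $\theta_1-\theta_2$ throughout the trap can be made arbitrarily large.*

This particular trap is shallow, and its states are close to the data in trace distance. It misleads the learner about the Hamiltonian.

## 5 Conclusion

Absence of traps and boundedness of gradients each force an admissible loss to be a log-Euclidean mixture. Allowing arbitrary data forces the trap-free loss to be the relative entropy. These are statements about all machines at once, so a particular architecture may behave better. They also do not bound the cost of preparing the Gibbs states. We leave open how often random initializations fall into a trap, and what remains of the classification without additivity.

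## A Comparison with Classical Pairs

Fix an admissible $\mathcal L$. All pairs $(\rho,\rho)$ can be converted into each other, so additivity gives $\mathcal L(\rho,\rho)=0$. Let $D_\beta$ denote the classical Rényi divergence. We often use $\mathcal G(H+V)=\mathcal G(H)+O(\|V\|)$.

**Lemma A.1** ([8, Theorem 2]). *There are finite measures $\mu$ on $[0,1]$ and $\nu_\pm$ on $(1,\infty]$ such that, for all strictly positive probability vectors,*
$$\mathcal L(p,q)=\int R_\alpha(p,q)\,d\mu+\int D_\beta(p\|q)\,d\nu_++\int D_\beta(q\|p)\,d\nu_-.$$

We have absorbed the orders in $[1/2,1]$, in both directions, into $\mu$. The statement in [8] concerns Polish sample spaces. Its proof, by large-sample dominance and the Riesz theorem, applies equally to finite alphabets; see also [9, Theorem 7].

Fix such measures, and let $m_0,m_+,m_-$ be their total masses. Write $D_{\max}(\rho\|\sigma)=\log\min\{\lambda:\rho\le\lambda\sigma\}$.

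**Lemma A.2** (Preparation). *Let $a=D_{\max}(\rho\|\sigma)$ and $b=D_{\max}(\sigma\|\rho)$. Some channel maps a classical pair $(p,q)$ to $(\rho,\sigma)$, where $e^{-a}\le q_x/p_x\le e^b$ and $(R_0+R_1)(p,q)\le2ab$. Consequently,*
$$\mathcal L(\rho,\sigma)\le m_+a+m_-b+2m_0ab.$$

*Proof.* Following [13], diagonalize $\rho^{-1/2}\sigma\rho^{-1/2}=\sum_x\lambda_x|x\rangle\langle x|$. Set $p_x=\langle x|\rho|x\rangle$ and $q_x=\lambda_xp_x$. On input $x$, prepare $\rho^{1/2}|x\rangle\langle x|\rho^{1/2}/p_x$. The total variation distance $t$ between $p$ and $q$ is at most $\min(a,b)$, so
$$R_0+R_1=\sum_x(q_x-p_x)\log\lambda_x\le t(a+b)\le2ab.$$
Now use (2) and Lemma A.1. ∎

Since $\mathcal L\not\equiv0$, the three measures cannot all vanish. A measurement distinguishing the states then shows that $\mathcal L(\rho,\sigma)>0$ whenever $\rho\ne\sigma$.

**Lemma A.3** (Measurement). *Let $\rho,\sigma$ and $0\le E,F\le I$ depend on $T\to\infty$. Suppose that*
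$$\mathrm{Tr}\,\rho E,\ \mathrm{Tr}\,\sigma F\ge T^{-O(1)},\qquad \mathrm{Tr}\,\sigma E\le e^{-xT},\qquad \mathrm{Tr}\,\rho F\le e^{-yT}.$$
*Then $\liminf\mathcal L(\rho,\sigma)/T\ge m_+x+m_-y$.*

*Proof.* Measure $\{E/3,F/3,I-(E+F)/3\}$. For each $\beta>1$, the first outcome gives $D_\beta(p\|q)\ge xT-O(\log T)$. The second gives $D_\beta(q\|p)\ge yT-O(\log T)$. Apply Fatou's lemma. ∎

## B Proof of Theorem 2.1

Section B.1 proves $3\Rightarrow1\Rightarrow2$. Sections B.2–B.4 assume (M) and prove $\mathcal L=\mathcal L_\mu$, with $\mu$ from Lemma A.1.

### B.1 Traps and monotonicity

Let $H_0=-\log\rho$ and $\psi(t)=\log\mathrm{Tr}\,e^{-H_0-tV}$. Then
$$R_\alpha(\rho,\mathcal G(H_0+tV))=\frac{(1-\alpha)\psi(t)-\psi((1-\alpha)t)}{\alpha(1-\alpha)}.$$
Its derivative in $t$ is
$$\frac{\psi'(t)-\psi'((1-\alpha)t)}{\alpha}=t\int_0^1\psi''((1-\alpha u)t)\,du.\tag{4}$$
This proves (3). Unless $V$ is scalar, $\psi''>0$. Hence $\mathcal L_\mu$ is strictly increasing or identically zero along each ray from $\theta^*$, and every local minimum is global.

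Formula (4) holds for all real $\alpha$. On commuting states the two order-two losses are $2R_2$ and $2R_{-1}$, which proves the classical statement in Section 4.

Now suppose (M) fails. Put $V=\log\rho-\log\sigma$ and $g(t)=\mathcal L(\rho,\mathcal G(H_0+tV))$. Then $V$ is not scalar, and $g(t_1)>g(1)$ for some $t_1\in(0,1)$. Choose $\gamma\in(0,t_1)$ with $g(1)+g(\gamma)<g(t_1)$, and set $t_2=t_1/\gamma>1$.

Consider a machine with two weights $(u,t)$ and the following independent parts:

- one system with Hamiltonian $uH_0+tV$ and data $\rho$;
- one system with Hamiltonian $uH_0+\gamma tV$ and data $\rho$;
- $n$ qubits, each with Hamiltonian $uZ$ and data $\mathcal G(Z)$.

The data are realized at $(1,0)$. The loss is $F(u,t)+n\,k(u)$, where $F$ comes from the first two systems, $k(1)=0$, and $k(u)>0$ for $u\ne1$.

We have $F(1,t_i)\ge g(t_1)>F(1,1)$ for $i=1,2$. By continuity there is $\delta>0$ with $F(u,t_i)>F(1,1)$ for $|u-1|\le\delta$. Choose $n$ with $n\,k(1\pm\delta)>F(1,1)$. Then $(1-\delta,1+\delta)\times(t_1,t_2)$ is a basin. The loss is positive on its closure, so it is a trap.

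### B.2 Orders above one are absent

Let $T\to\infty$ and $\ell=2\log T$. First take
$$\rho=\mathcal G\begin{pmatrix}0&0\\0&2T\end{pmatrix},\qquad\sigma=\mathcal G\begin{pmatrix}0&T^{-4}\\T^{-4}&\ell\end{pmatrix}.$$
Since $\sigma=\mathrm{diag}(1,T^{-2})/(1+T^{-2})+O(T^{-4})$, Lemma A.2 applies with $a=O(T^{-2})$ and $b\le2T+1$. Thus $\mathcal L(\rho,\sigma)\le2m_-T+O(1)$.

The Hamiltonian of $\sigma_{1/2}$ has gap at least $T$, and its eigenbasis is rotated by an angle $\Theta(T^{-5})$. Apply Lemma A.3 to $(\rho,\sigma_{1/2})$, with $E$ its excited-state projector and $F=|1\rangle\langle1|$. Here $x=1$ and $y=2$. By (M), $m_++2m_-\le2m_-$, so $m_+=0$.

Next take $\rho=\mathcal G(H_0)$ with $H_0=\mathrm{diag}(0,\ell,T)$. Let $(\phi,\chi)$ be $(|0\rangle,|1\rangle)$ rotated by the angle $T^{-2}$. In the basis $(\phi,\chi,|2\rangle)$, set
$$H_1=0\oplus T\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\sigma=\mathcal G(H_1).$$
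Then $e^b\le\mathrm{Tr}\,\sigma\rho^{-1}=1+O(T^{-2})$ and $a=O(T)$. As $m_+=0$, Lemma A.2 gives $\mathcal L(\rho,\sigma)\to0$.

In this basis $H_0+H_1$ is tridiagonal with norm $O(T)$. Its off-diagonal entries are $\Theta(T^{-2}\log T)$ and $T$. For a unit eigenvector $v$, the last two rows of the eigenvalue equation give $|v_\chi|=O(|v_2|)$ and $|v_\phi|=O(T^3|v_2|)$. Hence $|v_2|=\Omega(T^{-3})$, and
$$\langle2|\sigma_{1/2}|2\rangle=\Omega(T^{-6}),\qquad\langle2|\rho|2\rangle\le e^{-T}.$$
Lemma A.3 with $E=I$, $F=|2\rangle\langle2|$, $x=0$ and $y=1$, together with (M), gives $m_-=0$.

From now on, therefore, $\mathcal L=\int R_\alpha\,d\mu$ on classical pairs.

### B.3 The upper bound

Fix $\epsilon>0$ and full-rank states $\tau_1=\rho,\ \tau_2=\sigma,\ \tau_3,\dots,\tau_m$. Set
$$x_j=S(\tau_j\|\rho)+\epsilon,\qquad y_j=S(\tau_j\|\sigma)+\epsilon.$$
All estimates below are for $N\to\infty$ with these data fixed.

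**Step 1: reduction to nearly parallel qubit states.** There are states $A_j,B_j$, possibly singular, within trace distance $e^{-\Omega(N)}$ of $\tau_j^{\otimes N}$, such that
$$A_j\le e^{Nx_j}\rho^{\otimes N},\qquad B_j\le e^{Ny_j}\sigma^{\otimes N}.$$
To construct $A_j$, let $\Pi$ project onto the eigenvalues of $\tau_j^{\otimes N}$ that are at most $e^{-N(S(\tau_j)-\epsilon/3)}$. Let $\Pi'$ project onto the eigenvalues of $\rho^{\otimes N}$ that are at least $e^{N(\mathrm{Tr}\,\tau_j\log\rho-\epsilon/3)}$. By Hoeffding's inequality, each has probability $1-e^{-\Omega(N)}$ in $\tau_j^{\otimes N}$. Moreover,
$$\Pi'\Pi\tau_j^{\otimes N}\Pi\Pi'\le e^{N(x_j-\epsilon/3)}\rho^{\otimes N}.$$
Normalize this operator and use the gentle measurement lemma. The construction of $B_j$ is the same. We take $A_1=\rho^{\otimes N}$ and $B_2=\sigma^{\otimes N}$ exactly.

By Uhlmann's theorem, $A_j$ and $B_j$ have purifications at an angle $\vartheta_j\le e^{-\Omega(N)}$. So some channel $\Lambda_j$ on a qubit sends $|0\rangle$ to $A_j$ and $|\vartheta_j\rangle=\cos\vartheta_j|0\rangle+\sin\vartheta_j|1\rangle$ to $B_j$.

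Put $s=\delta=N^{-3}$, $\ell=6\log N$ and $\Gamma=N^2+(1-s)\ell$, and define
$$\kappa=\mathcal G(N^5|1\rangle\langle1|),\qquad\kappa_j=\mathcal G(\Gamma|\vartheta_j^\perp\rangle\langle\vartheta_j^\perp|).$$
Then $\Lambda_j(\kappa)=A_j+O(e^{-N^2})$ and $\Lambda_j(\kappa_j)=B_j+O(e^{-N^2})$.

**Step 2: an exact decomposition.** Set $p_1=q_2=1-\delta$. For the other weights with $j\le m$, set
$$p_j=\frac{\delta}{4m}e^{-Nx_j},\qquad q_j=\frac{\delta}{4m}e^{-Ny_j}.$$
The remainders
$$X=\rho^{\otimes N}-\sum_{j\le m}p_j\Lambda_j(\kappa),\qquad Y=\sigma^{\otimes N}-\sum_{j\le m}q_j\Lambda_j(\kappa_j)$$
satisfy $X\ge\frac\delta2\rho^{\otimes N}$ and $Y\ge\frac\delta2\sigma^{\otimes N}$. With $\eta=e^{-N^2}$, the solutions of
$$X=W_1+\eta W_2,\qquad Y=\eta W_1+W_2$$
are therefore positive definite.

Add two indices with $\vartheta_{m+1}=\vartheta_{m+2}=0$ and weights
$$(p_{m+1},q_{m+1})=(1,\eta)\,\mathrm{Tr}\,W_1,\qquad(p_{m+2},q_{m+2})=(\eta,1)\,\mathrm{Tr}\,W_2.$$
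Let $\Lambda_{m+i}$ be the constant channel with output $W_i/\mathrm{Tr}\,W_i$. Now $p,q$ are probability vectors with $|\log(p_j/q_j)|\le N^2$. Applying $\Lambda_j$ in block $j$ maps
$$\hat\rho=\bigoplus_jp_j\kappa,\qquad\hat\sigma=\bigoplus_jq_j\kappa_j$$
exactly to $\rho^{\otimes N},\sigma^{\otimes N}$. Hence $N\mathcal L(\rho,\sigma)\le\mathcal L(\hat\rho,\hat\sigma)$.

**Step 3: moving the model away from the data.** Define
$$\sigma^\circ=\mathcal G\Big(\frac{s\log\hat\rho-\log\hat\sigma}{1-s}\Big).$$
Interpolating from $\sigma^\circ$ a fraction $s$ toward $\hat\rho$ gives $\hat\sigma$. By (M), $\mathcal L(\hat\rho,\hat\sigma)\le\mathcal L(\hat\rho,\sigma^\circ)$.

Up to a common constant, the Hamiltonian of $\sigma^\circ$ in block $j$ is
$$-\log q_j+\frac{s}{1-s}\log\frac{p_j}{q_j}+\ell|1\rangle\langle1|+O(\Gamma\vartheta_j).$$
Thus $\sigma^\circ=\bigoplus_jq_j^\circ\kappa_j^\circ$, where
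$$q_j^\circ=(1+O(1/N))q_j,\qquad\kappa_j^\circ=\mathcal G(\ell|1\rangle\langle1|)+O(e^{-\Omega(N)}).$$
In particular, $D_{\max}(\kappa\|\kappa_j^\circ)=O(N^{-6})$ and $D_{\max}(\kappa_j^\circ\|\kappa)\le N^5+1$.

By Lemma A.2, $(\kappa,\kappa_j^\circ)$ is prepared from a classical pair $(u_j,v_j)$ with $v_j\ge(1-o(1))u_j$ and $(R_0+R_1)(u_j,v_j)=O(1/N)$. For $P=\bigoplus p_ju_j$ and $Q=\bigoplus q_j^\circ v_j$, we obtain
$$N\mathcal L(\rho,\sigma)\le\int R_\alpha(P,Q)\,d\mu.\tag{5}$$

**Step 4: evaluation.** The indices $j\ne1$ have total $p$-mass $\delta$, and the indices $j\neq2$ have total $q$-mass $\delta$. Since $\delta N^2\to0$, the chain rule for relative entropy gives
$$R_1(P,Q)\le Ny_1+O(\log N),\qquad R_0(P,Q)\le Nx_2+O(\log N).$$
By (2), $R_\alpha(P,Q)/N\le x_2+y_1+o(1)$ uniformly in $\alpha$.

For $0<\alpha<1$ and $j\le m$, block $j$ alone gives $\sum P^\alpha Q^{1-\alpha}\ge\frac12p_j^\alpha q_j^{1-\alpha}$. Hence
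$$\limsup_N\frac{R_\alpha(P,Q)}N\le\min_{j\le m}\Big\{\frac{x_j}{1-\alpha}+\frac{y_j}\alpha\Big\}.$$
Apply the reverse Fatou lemma to (5). Then let $\epsilon\to0$ and let the $\tau_j$ run through a dense sequence. By (1) and dominated convergence, $\mathcal L(\rho,\sigma)\le\mathcal L_\mu(\rho,\sigma)$.

### B.4 The lower bound

We use a standard consequence of the Stone–Weierstrass theorem. Suppose Hermitian matrices $M_\lambda$ are uniformly bounded above and $(M_\lambda\pm i)^{-1}\to(A\pm i)^{-1}\oplus0$. Then $e^{M_\lambda}\to e^A\oplus0$. In both applications below, the resolvent limit follows from the Schur complement formula.

**Lemma B.1** (Dilation). *If $K<-\log\sigma$ on $\mathcal H$, there is a Hermitian $M$ on $\mathcal H\oplus\mathcal H$ with upper-left block $K$ and $e^{-M}>\sigma\oplus0$.*

*Proof.* Write $-\log\sigma=K+W^2+\delta I$ with $W\ge0$ and $\delta>0$. Put
$$M_\lambda=\begin{pmatrix}K&\lambda W\\\lambda W&-\lambda^2I\end{pmatrix}\le(K+W^2)\oplus0.$$
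As $\lambda\to\infty$, we get $e^{M_\lambda}\to e^{K+W^2}\oplus0=e^{-\delta}\sigma^{-1}\oplus0$. So $\sigma^{1/2}(e^{M_\lambda})_{11}\sigma^{1/2}<I$ for large $\lambda$. This is equivalent to $e^{-M_\lambda}>\sigma\oplus0$. ∎

For $K$ commuting with $\rho$ and $0<\alpha\le1$, define
$$R^K_\alpha=-\frac{\log\mathrm{Tr}\,\rho^\alpha e^{-(1-\alpha)K}}{\alpha(1-\alpha)},$$
taking the limit at $\alpha=1$. The operator $e^{-K}$ need not be normalized.

**Lemma B.2.** *Let $K<-\log\sigma$ commute with $\rho$. Let $(u,v)$ be the outcome distributions of any measurement on $(\rho,\sigma)$. If $\alpha_0\in(0,1)$ is not an atom of $\mu$, then*
$$\mathcal L(\rho,\sigma)\ge\int_{[0,\alpha_0)}R_\alpha(u,v)\,d\mu+\int_{(\alpha_0,1]}R_\alpha^K\,d\mu.\tag{6}$$

*Proof.* Take $M$ from Lemma B.1 and set $J=e^{-M}-(\sigma\oplus0)>0$. Let $\Pi$ project onto the first copy of $\mathcal H$. For $T\to\infty$, put $c=T^{-3}$ and $k=1/\alpha_0-1$. Introduce a classical flag with values $0,1,2$ and distributions
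$$p=(1-c^k-e^{-T^2},\ c^k,\ e^{-T^2}),\qquad q=(c,\ 1-c-c\,\mathrm{Tr}J,\ c\,\mathrm{Tr}J).$$

Apply the following channel to $(\rho\otimes p,\sigma\otimes q)$:

- On flag 0, embed the state in the range of $\Pi$.
- On flag 1, perform the given measurement and store the outcome in a separate block.
- On flag 2, prepare $J/\mathrm{Tr}J$.

The outputs are
$$\hat\rho=\big(p_0(\rho\oplus0)+p_2J/\mathrm{Tr}J\big)\oplus p_1u,\qquad\hat\sigma=c\,e^{-M}\oplus q_1v.$$
The first block of $\hat\rho$ has $\dim\mathcal H$ eigenvalues of order one and equally many of order $p_2$. The spectral projector of the latter is $\Pi^\perp+O(p_2)$. The logarithm of this block is therefore $-T^2\Pi^\perp+O(1)$.

Apply (M) with $s=1/T$. We have
$$s\log\hat\rho+(1-s)\log\hat\sigma=\big(\log c-M-T\Pi^\perp+o(1)\big)\oplus\big(\log v+o(1)\big).$$
Since $e^{-M-T\Pi^\perp}\to e^{-K}\oplus0$, the new model is
$$\hat\sigma_s=c\big(e^{-K}\oplus0+o(1)\big)\oplus\big(v+o(1)\big).$$

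Measure in a common eigenbasis of $\rho$ and $K$, with eigenvalues $\rho_i$ and $K_i$. Add $\Pi^\perp$ to one of these effects, and read the classical block. The resulting pair has outcomes of two kinds. Up to factors $1+o(1)$, they are
$$(P_i,Q_i)=(\rho_i,\ c\,e^{-K_i}),\qquad(P_x,Q_x)=(c^ku_x,\ v_x).\tag{7}$$
Additivity, data processing and (M) give
$$\mathcal L(\rho,\sigma)\ge\int\big[R_\alpha(P,Q)-R_\alpha(p,q)\big]d\mu=-\int\frac{h_T(\alpha)}{\alpha(1-\alpha)}\,d\mu,$$
where
$$h_T=\log\frac{\sum P^\alpha Q^{1-\alpha}}{\sum p^\alpha q^{1-\alpha}}=\log\frac{c^{1-\alpha}F_0+c^{k\alpha}F_1}{c^{1-\alpha}G_0+c^{k\alpha}G_1}.$$
Here $F_0$ and $F_1$ collect the two kinds of outcome in (7). In $C^1[0,1]$, they converge to $\mathrm{Tr}\,\rho^\alpha e^{-(1-\alpha)K}$ and $\sum u^\alpha v^{1-\alpha}$ respectively. The functions
$$G_0=p_0^\alpha,\qquad G_1=q_1^{1-\alpha}+q_2\Big(\frac{p_2}{p_1q_2}\Big)^\alpha$$
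both converge to $1$ in $C^1[0,1]$, because $q_2T^2\to0$.

The ratio of the two prefactors is $c^{\alpha/\alpha_0-1}$. Hence $h_T$ is uniformly bounded and converges in $C^1$ away from $\alpha_0$. Its limit is $\log\lim F_1$ to the left of $\alpha_0$ and $\log\lim F_0$ to the right. Also $h_T(0)=h_T(1)=0$, so the integrand is uniformly bounded, including at the endpoints. Dominated convergence proves (6). ∎

We now apply Lemma B.2 to $(\rho^{\otimes N},\sigma^{\otimes N})$. By [16], the measurement can be chosen so that $R_0(u,v)\ge NS(\sigma\|\rho)-o(N)$.

Let $\mathcal P$ be the pinching onto the eigenspaces of $\rho^{\otimes N}$, of which there are $w\le(N+1)^{\dim\mathcal H}$. With $r=N^{-1/2}$, define $K$ by
$$e^{-rK}=2w\,\mathcal P\big((\sigma^r)^{\otimes N}\big).$$
The pinching inequality $A\le w\,\mathcal P(A)$ for $A\ge0$ [17] and operator monotonicity of the logarithm give $K<-\log\sigma^{\otimes N}$.

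Fix $0<\alpha<1$. Put $z=(1-\alpha)/r$ and $Y=\rho^{\alpha/2z}\sigma^{(1-\alpha)/z}\rho^{\alpha/2z}$. For large $N$ we have $z\ge1$, and pinching does not increase the Schatten $z$-norm. Thus
$$\mathrm{Tr}\,(\rho^{\otimes N})^\alpha e^{-(1-\alpha)K}=(2w)^z\,\mathrm{Tr}\big[\mathcal P(Y^{\otimes N})^z\big]\le(2w)^z(\mathrm{Tr}\,Y^z)^N.$$
Since $z\log(2w)=o(N)$, the Lie–Trotter formula gives
$$\liminf_N R^K_\alpha/N\ge R_\alpha(\rho,\sigma).$$

The quantity $\alpha R_\alpha^K$ is the logarithm of a power mean of order $\alpha-1$, so it is nondecreasing in $\alpha$. This extends the last inequality to $\alpha=1$. It also bounds $R^K_\alpha/N$ uniformly from below on $[\alpha_0,1]$. Fatou's lemma in (6) now yields
$$\mathcal L(\rho,\sigma)\ge\mu(\{0\})R_0(\rho,\sigma)+\int_{(\alpha_0,1]}R_\alpha(\rho,\sigma)\,d\mu.$$
Letting $\alpha_0\to0$ through non-atoms gives $\mathcal L\ge\mathcal L_\mu$. This completes the proof of Theorem 2.1. ∎

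## C Proof of Theorem 2.2

The function $S(\rho\|\mathcal G(H))=-S(\rho)+\mathrm{Tr}\,\rho H+\log\mathrm{Tr}\,e^{-H}$ is convex in $H$, so it has no traps.

Conversely, Theorem 2.1 lets us assume $\mathcal L=\mathcal L_\mu$. We suppose $\mu([0,1))>0$ and construct a trap.

Take $V=\mathrm{diag}(1,-1,0,\dots,0)$ with $N$ zeros, the model $\mathcal G(tV)$, and the data $(\frac13,\frac13,\frac1{3N},\dots,\frac1{3N})$. Merging the last $N$ outcomes is reversible. The loss is thus the even function $f(t)=\mathcal L(\pi,q_t)$, where $\pi$ is uniform on three points and $q_t\propto(e^{-t},e^t,N)$. Direct differentiation gives
$$\frac{N+2}2\,\partial_t^2R_\alpha(\pi,q_t)\Big|_{t=0}=\frac1\alpha\Big[1-(1-\alpha)\frac{N+2}{N^{1-\alpha}+2}\Big]\le1.$$
At $\alpha=0$ this expression equals $1-N\log N/(N+2)$. It tends to $-\infty$ as $N\to\infty$ for every $\alpha<1$. By Fatou's lemma, $f''(0)<0$ for some $N$, which we fix.

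For large $T$, the vector $q_T$ majorizes $q_0$. A doubly stochastic map then sends $(\pi,q_T)$ to $(\pi,q_0)$, so $f(\pm T)\ge f(0)$. Hence $(-T,0)$ and $(0,T)$ are basins.

If they contain no global minimum, they are traps. Otherwise choose a global minimizer $t_+\in(0,T)$. Take $n$ copies of the problem and one further copy with data $\mathcal G(t_+V)$, all sharing the weight $t$. The total loss is
$$nf(t)+\mathcal L(\mathcal G(t_+V),\mathcal G(tV)).$$
It equals $n\min f$ at $t_+$ and is strictly larger on $[-T,0]$. For large $n$ the interval $(-T,0)$ is still a basin, so it is a trap. ∎

## D Proof of Theorem 3.1

If $\int\alpha^{-1}d\mu<\infty$, then (3) proves (B) with $C=2\int\alpha^{-1}d\mu$.

Conversely, assume (B). We replace each use of (M) in Sections B.2–B.4.

*Section B.2.* Take $\rho=\mathcal G(\mathrm{diag}(0,T))$ and $\sigma=\mathcal G(\mathrm{diag}(0,T)+X)$, where $X$ is the Pauli matrix. By (B), $\mathcal L(\rho,\sigma)\le C$. Both gaps are at least $T$, and the eigenbases differ by an angle $\Theta(1/T)$. Lemma A.3 with the two excited-state projectors gives $m_+=m_-=0$.

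*Section B.3.* Use $\kappa=\mathcal G(\Gamma|1\rangle\langle1|)$ instead. Steps 1 and 2 are unchanged. The logarithms of $\hat\sigma$ and $q\otimes\kappa$ differ by $o(1)$ in norm. Hence
$$\mathcal L(\hat\rho,\hat\sigma)\le\mathcal L(p\otimes\kappa,q\otimes\kappa)+o(1)=\mathcal L(p,q)+o(1),$$
and Step 4 applies with $(P,Q)=(p,q)$.

*Lemma B.2.* Run the construction on $n$ copies. Replace $K$ and $M$ by their sums $K^{(n)},M^{(n)}$ over the copies, and $\Pi$ by $\Pi_n=\Pi^{\otimes n}$. Use the product measurement. The operator $\Pi_n^\perp M^{(n)}\Pi_n$ is a sum of $n$ terms with orthogonal ranges, so its norm is at most $\sqrt n\|M\|$.

Instead of applying (M), delete the off-diagonal blocks of $M^{(n)}$ from the Hamiltonian of $\hat\sigma$. By (B), this changes the loss by at most $C\sqrt n\|M\|$. The outcome $\Pi_n^\perp$ now has probabilities $O(p_2)$ and $O(c)$. Merging it with one of the classical outcomes $x$ again gives (7). Let $T\to\infty$, divide by $n$, and let $n\to\infty$. This proves (6).

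It follows that $\mathcal L=\mathcal L_\mu$. Finally, take one bit with $V=|1\rangle\langle1|$, data $\mathcal G(-xV)$ and model $\mathcal G(tV)$. By (3), the derivative of the loss at $t=0$ is
$$\int\frac{\tanh(\alpha x/2)}{2\alpha}\,d\mu(\alpha),$$
where the integrand equals $x/4$ at $\alpha=0$. This is at most $C$ for every $x>0$. Monotone convergence as $x\to\infty$ gives $\int\alpha^{-1}d\mu\le2C$. ∎

## E Proof of Proposition 4.1

In the eigenspaces of $X_1X_2$, the Hamiltonian is
$$\big((\theta_1+\theta_2)Z+\theta_3X\big)\oplus\big((\theta_1-\theta_2)Z+\theta_3X\big).$$
For large $R$, introduce coordinates $(x,y,h)$ by
$$\theta_1+\theta_2=(R+x)\cos\varphi,\qquad\theta_3=(R+x)\sin\varphi,\qquad\theta_1-\theta_2=h,$$
where $\varphi=\arcsin(1/R)+ye^{-3R/2}$. Let the data be the model at $(0,0,A)$. As $R\to\infty$, we have $\theta_3\to1$ uniformly on compact sets of $(x,y,h)$.

For qubit Hamiltonians with Bloch vectors of lengths $r_*,r$ at an angle $\Delta$,
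$$\mathrm{Tr}\,e^{-2H_*}e^{H}=2\cos^2\tfrac\Delta2\,\cosh(2r_*-r)+2\sin^2\tfrac\Delta2\,\cosh(2r_*+r).\tag{8}$$
Set $z(h)=\mathrm{Tr}\,e^{-hZ-X}$ and $w(h)=\mathrm{Tr}\,e^{-2(AZ+X)}e^{hZ+X}$. Applying (8) to the first block gives, uniformly on compact sets,
$$\mathrm{Tr}\,\rho^2\sigma^{-1}=\frac{\big(e^{R+x}+z(h)+o(1)\big)\big(e^{R-x}+\frac14y^2e^x+w(h)+o(1)\big)}{\big(e^R+z(A)+o(1)\big)^2}.$$
Therefore $e^R\widetilde D_2(\rho\|\sigma)$ converges locally uniformly to
$$\Phi(x,y,h)=e^{-x}z(h)+e^xw(h)+\tfrac14y^2e^{2x}-2z(A).$$

The minimum of $\Phi$ over $(x,y)$ is $2\sqrt{z(h)w(h)}-2z(A)$. This is positive for $h\ne A$, because
$$\log\frac{z(h)w(h)}{z(A)^2}=\widetilde D_2\big(\mathcal G(AZ+X)\,\|\,\mathcal G(hZ+X)\big).$$
As $A\to\infty$, we have $z(0)w(0)=O(e^{2A})$. At $h=\pm A/2$ the angle in (8) is $\Omega(1/A)$, so $z(h)w(h)=\Omega(A^{-2}e^{3A})$.

Fix a large $A$. Choose $B$ large, and then $B'$ large. The box $|h|<A/2$, $|x|<B$, $|y|<B'$ is a basin of $\Phi$ with positive minimum. By uniform convergence, it is a trap of $\widetilde D_2$ for all large $R$. Throughout this box, $\theta_1-\theta_2$ differs from its true value $A$ by more than $A/2$. ∎
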